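\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Splitting Blocks:\\ A Square-Root Law for Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Provable algorithms for non-negative matrix factorization (NMF) assume that the data come from a few sources, usually with extra structure such as separability. We ask what can be guaranteed for an arbitrary non-negative matrix of rank $r$. Clustering the rows gives relative Frobenius error $\eps$ with $(1/\eps)^{O(r)}$ sources. We show that the correct exponent is $\sqrt r$. For every fixed $\eps$, our Block-Split algorithm finds a factorization with $2^{O(\sqrt r\log r)}$ sources. It runs in polynomial time and tolerates adversarial noise. For every fixed $r$, a second algorithm uses $C_r(1/\eps)^{O(\sqrt r)}$ sources. We prove that the first exponent is optimal up to the factor $\log r$, and that the second is optimal up to an absolute constant. These results extend Lovett's square-root bound for Boolean matrices, in approximate form, to all non-negative matrices.
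\end{abstract}

\section{Introduction}

Low-rank structure is easy to detect in data, but the components found by the singular value decomposition (SVD) have mixed signs and are hard to interpret. Non-negative matrix factorization \citep{LS} looks for components that can be read as sources. Given a non-negative $M\in\R^{n\times m}$, it seeks non-negative $A\in\R^{n\times k}$ and $W\in\R^{k\times m}$ with $M\approx AW$. The rows of $W$ are the sources, and $k$ is the inner-dimension. Without the sign constraints, $k$ could be the rank $r$ of $M$. We study how much larger it has to be with them. Two examples illustrate the question.

\textbf{Example 1.} Suppose a table of word frequencies is close to a non-negative matrix of rank $r$. A topic model for the corpus is a non-negative factorization of this table. We would like to know how many topics suffice, and to find them, without assuming that a small topic model generated the documents.

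\textbf{Example 2.} Intensity measurements have the form $M_{ij}=(x_i\cdot y_j)^2$, where $x_i\in\R^d$ is a signal and $y_j\in\R^d$ is a sensor. The rank is at most $d^2$ however many signals and sensors there are, but the model supplies no small set of non-negative sources.

Exact NMF is NP-hard \citep{Vav}, and the general algorithms \citep{AGKM,Moitra} take time exponential in the inner-dimension. Polynomial-time algorithms were first obtained under separability \citep{DS,AGKM}. Ge and Zou \citep{GZ} extended them to subset-separable factorizations with properly filled facets, and called for guarantees on much larger classes of matrices. Robust identifiability is also known under scattering conditions \citep{BGS}. Under all of these structural conditions, the number of sources equals the rank. In general it does not. Exact factorization can require inner-dimension $\Omega(\sqrt n)$ at rank three \citep{FRT}, and $n^{1-o(1)}$ at rank $n^{o(1)}$ \citep{KSZ}. A guarantee that depends only on the rank must therefore allow some error.

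With relative error $\eps$, the best general bounds that we know of are exponential in $r$. A net argument gives inner-dimension $(3/\eps)^r$. Random sketching in the style of \citep{LiS} gives $2^{O(S^2/\eps^2)}$, where $S\le\sqrt r$ is the ratio of the nuclear norm to the Frobenius norm. More is known for Boolean matrices, from work on the log-rank conjecture. Lovett \citep{Lovett} proved that they split into $2^{O(\sqrt r\log r)}$ constant blocks, and Sudakov and Tomon \citep{ST} removed the logarithm. Hunter, Milojevi\'c, Sudakov and Tomon \citep{HMST} found large constant blocks in matrices with small integer entries, or with entries separated from zero. These results rely on gaps between the values of the entries. For Boolean matrices that only have approximate rank $r$, the classical protocols of G\'al and Syed \citep{GS} use $O(r)$ bits.

\paragraph{Our Results} We prove that the square-root bound requires only non-negativity. Every non-negative matrix of rank $r$ has factorizations with relative Frobenius error $\eps$ and inner-dimensions
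\[
2^{O(\eps^{-4}\sqrt r\,\log(2r/\eps))}\qquad\text{and}\qquad C_r\,(1/\eps)^{O(\sqrt r)}.
\]
Neither bound depends on the size of the matrix. The first is achieved in time polynomial in $n$, $m$ and $1/\eps$, even under adversarial noise. It also holds with $S$ in place of $\sqrt r$. The second is achieved in nearly linear time for fixed $r$. We then show that Example 2 forces the exponent $\sqrt r$ in both regimes. In particular, for each large $r$, the worst-case error of NMF with $k$ sources decays as $k^{-\Theta(1/\sqrt r)}$.

\paragraph{Organization} Section 2 explains why the usual geometry leads to the exponent $r$. Section 3 defines the quantity that we study, and Section 4 states the main theorems. Sections 5 and 6 describe the two constructions, and Section 7 gives the lower bounds. Complete proofs are in the appendices.

\section{Geometric intuition}

A factorization places the rows of $M$ in, or near, the cone generated by the rows of $W$. Separable methods choose the generators, called anchors, among the data points. Face-Intersect \citep{GZ} also allows generators that are intersections of faces spanned by the data.

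Anchors cannot beat an exponent linear in $r$. Let $M_{ij}=1+x_i\cdot y_j$, with many points $x_i,y_j$ spread uniformly over the unit sphere of $\R^{r-1}$, where $r\ge3$. For any $k$ anchors, half of the sphere lies at angle at least $\psi=\Omega_r(k^{-1/(r-2)})$ from all of them. For such an $x$, the functional $(-\cos\psi,x)$ separates $(1,x)$ from the cone of the anchors by $\Omega(\psi^2)$. Error $\eps$ therefore needs $\Omega_r(\eps^{-(r-2)/2})$ anchors.

We partition the entries of $M$ into submatrices and factor each one separately. The resulting sources are supported on subsets of the columns, so they need not lie in the span of the data.

\begin{definition}[block]
A block is a set $R=I\times J$ of positions, where $I$ is a set of rows and $J$ is a set of columns. The corresponding submatrix is $M_R$.
\end{definition}

Factorizations of disjoint blocks can be padded with zeros and added. Their inner-dimensions add, and so do their squared errors.

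\paragraph{Conventions} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For $M\ne0$ let $S(M)=\|M\|_*/\|M\|_F$, so that $1\le S(M)\le\sqrt{\operatorname{rank}M}$. The symbol $\log$ denotes the binary logarithm. Constants are absolute unless a dependence is indicated. Algorithms use real arithmetic, and we treat SVDs, Gaussian sampling and one convex projection as exact polynomial-time operations.

\section{The price of non-negativity}

The following is the worst case, over matrices of a given rank, of the approximate non-negative rank in Frobenius norm (see \citep{FP}).

\begin{definition}[price of non-negativity]
An $\eps$-factorization of $M$ is a pair $A,W\ge0$ with $\|M-AW\|_F\le\eps\|M\|_F$. Let $k(r,\eps)$ be the least $k$ such that every non-negative matrix of rank at most $r$, of any size, has an $\eps$-factorization of inner-dimension $k$.
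\end{definition}

We use two elementary facts. The first is the net argument, and it gives $k(r,\eps)\le(3/\eps)^r$.

\begin{proposition}\label{prop:net}
Let $B\ge0$, let $B'$ be its rank-$q$ truncated SVD, and let $0<\eta<1$. In polynomial time one can find a non-negative factorization of inner-dimension at most $(3/\eta)^q$ whose squared error is at most $\|B-B'\|_F^2+\eta^2\|B\|_F^2$.
\end{proposition}

The second says that cutting a matrix into blocks never increases the sum of squared nuclear norms.

\begin{proposition}\label{prop:nuc}
For every partition of a real matrix $B$ into blocks, $\sum_R\|B_R\|_*^2\le\|B\|_*^2$.
\end{proposition}

\section{Robust algorithm for general NMF}

Our first theorem addresses high rank and moderate accuracy.

\begin{theorem}\label{thm:main}
Let $M\ge0$ be nonzero, $S=S(M)$ and $0<\eps<1$. Block-Split runs in time polynomial in $n$, $m$ and $1/\eps$. With probability at least $1/2$ it outputs an $\eps$-factorization of inner-dimension $2^{O(\eps^{-4}S\log(2S/\eps))}$. In particular,
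\[
k(r,\eps)\le 2^{O(\eps^{-4}\sqrt r\,\log(2r/\eps))}.
\]
\end{theorem}

The error can be checked, so repetition boosts the success probability. Since the theorem involves only the nuclear norm, noise can be handled by convex programming.

\begin{theorem}\label{thm:noise}
Given any real matrix $\hat M$, an integer $r$ and $0<\eps<1$, one can find in randomized polynomial time $A,W\ge0$ of inner-dimension $2^{O(\eps^{-4}\sqrt r\log(2r/\eps))}$ such that
\[
\|\hat M-AW\|_F\le\min_{M\ge0,\ \operatorname{rank}M\le r}\|\hat M-M\|_F+\eps\|\hat M\|_F .
\]
\end{theorem}

The benchmark ranges over all non-negative matrices of ordinary rank at most $r$. It is therefore at least as demanding as the best NMF of inner-dimension $r$. Our next theorem addresses fixed rank and high accuracy.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$, and for each $r$ a constant $C_r$, such that
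\[
k(r,\eps)\le C_r\,(1/\eps)^{C\sqrt r}\qquad\text{for all }0<\eps<1 .
\]
Given $M\ge0$ of rank at most $r$, such a factorization can be computed deterministically, in sparse form, with $O_r(nm\log(2/\eps))$ operations. Every entry of $AW$ equals either the corresponding entry of $M$ or zero.
\end{theorem}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE a nonzero matrix $M\ge0$ and an accuracy $\eps$.
\STATE Let $S=S(M)$, $\gamma=\eps^2/(100\ln(2S/\eps))$ and $T=2\cdot10^7S/(\gamma\eps^2)$.
\STATE Start with one block, the whole matrix, of cost $0$.
\WHILE{there is an unprocessed block $R$ with $M_R\neq0$}
\STATE Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B=M_R/\|M_R\|_F$.
\IF{$q\sigma_q^2<\gamma$ for all $q\ge8$}
\STATE Factor $M_R$ by Proposition~\ref{prop:net}, with rank $7$ and $\eta=\eps/4$.
\ELSE
\STATE Pick $q\ge8$ with $q\sigma_q^2\ge\gamma$, and let $t=\lceil300/\sigma_q\rceil$.
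\STATE If $\mathrm{cost}(R)+t>T$, discard $R$. Otherwise split it by Algorithm~\ref{alg:split}, and give each piece cost $\mathrm{cost}(R)+t$.
\ENDIF
\ENDWHILE
\STATE Output the sum of the factorizations.
\end{algorithmic}
\caption{Block-Split}\label{alg:main}
\end{algorithm}

\paragraph{Our approach} Both constructions use the fact that the average of a non-negative matrix over a block cannot be negative.
\begin{itemize}\itemsep=0pt
\item {\bf Lowering the nuclear norm} If a block is far from constant rank, then $t$ random sign bits per row and column lower $S$ by $\Omega(\gamma t)$ on average. Since $S$ starts at no more than $\sqrt r$, the expected number of bits is $O(\sqrt r/\gamma)$.
\item {\bf Isolating the small entries} At high accuracy, the entries near zero are the obstacle. We collect most of them into a few blocks on which all entries are small.
\item {\bf Factoring the rest exactly} Away from the small entries, a number of blocks depending only on $r$ suffices for an exact factorization. The recursion continues only on the small blocks.
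\end{itemize}
The first step proves Theorem~\ref{thm:main}. The other two prove Theorem~\ref{thm:rate}.

\section{Finding a good split}

We use Krivine's rounding \citep{Krivine,AN}. Let $c_0=\ln(1+\sqrt2)$. A \emph{Krivine sign vector} for unit vectors $z_1,\dots,z_n$ is $(\sign g_i)_{i\le n}$, where $g$ is a centered Gaussian vector with $\E g_ig_{i'}=\sinh(c_0\,z_i\cdot z_{i'})$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $B\ge0$ with $\|B\|_F=1$ and thin SVD $U\Sigma V^T$, and an index $q$ with $\sigma_q>0$.
\STATE Let $\hat x_i\in\R^q$ be the first $q$ entries of row $i$ of $U$, scaled to unit length (any unit vector if they vanish). Define $\hat y_j$ from $V$ in the same way.
\STATE Let $t=\lceil300/\sigma_q\rceil$. Independently draw Krivine sign vectors $a^1,\dots,a^t$ for $(\hat x_i)$ and $b^1,\dots,b^t$ for $(\hat y_j)$.
\STATE Group the rows by $(a^1_i,\dots,a^t_i)$ and the columns by $(b^1_j,\dots,b^t_j)$. Output the resulting blocks.
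\end{algorithmic}
\caption{Splitting a block}\label{alg:split}
\end{algorithm}

\begin{theorem}\label{thm:split}
If $q\ge8$, Algorithm~\ref{alg:split} outputs at most $4^t$ blocks, and
\[
\E\sum_R\|B_R\|_F\,\|B_R\|_*\le\|B\|_*-\frac{q\sigma_q}{16000}.
\]
\end{theorem}

To see why, reveal noisy versions of the sign bits of a random row, one at a time, and do the same for a random column. If the split barely lowers the nuclear norm, then the conditional covariance on each side keeps most of its top $q$ directions. We can then couple the two sequences of bits so that the average of the rescaled matrix falls by $\Omega(\sigma_q)$ at every step. This average starts at no more than $1$ and stays non-negative, so the fall cannot last for $t$ steps. The coupling appears only in the proof.

The revealing process is a discrete form of Eldan's stochastic localization \citep{Eldan}. Our potential is a matrix analogue of the Fourier $\ell_1$ norm, which was used to build parity decision trees for Boolean functions in \citep{STV,TWXZ}.

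\section{Finding exactly factorizable blocks}

For high accuracy it is convenient to weight the rows and columns. A \emph{kernel} is a matrix $K_{ij}=x_i\cdot y_j\in[0,1]$, with unit vectors $x_i,y_j\in\R^r$, together with positive probability weights on its rows and on its columns. The measure of a set of entries refers to the product of these weights.

\begin{lemma}[isolation]\label{lem:isolate}
Let $C_1=5000$. Suppose $0<\beta\le\delta$, and $\delta$ is small enough in terms of $r$. Every kernel has a partition into at most $\beta^{-C_1\sqrt r}$ blocks, each labeled \emph{small} or \emph{residual}, with two properties.
\begin{enumerate}\itemsep=0pt
\item All entries of a small block are at most $\sqrt\delta$.
\item The entries that are at most $\delta$ and lie in residual blocks have total measure at most $\beta$.
\end{enumerate}
\end{lemma}

The proof follows the plan of Nisan and Wigderson \citep{NW}: find a large block of zeros, and use it to halve the rank. We find a large block of near-zeros by adapting Rothvoss's proof \citep{Rothvoss} of Lovett's theorem. Near-zeros say nothing about the rank, so we halve the logarithm of the largest rescaled minor instead. Applying the lemma at $O(\log r)$ scales gives the step on which we recurse.

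\begin{theorem}\label{thm:contract}
Let $\alpha=1-1/(32C_1\sqrt r)$. Every $M\ge0$ of rank at most $r$ has a partition into $O_r(1)$ blocks, each labeled \emph{finished} or \emph{open}. Each finished block has an exact non-negative factorization of inner-dimension $2r$, and
\begin{equation}\label{eq:contract}
\sum_{R\ \mathrm{open}}\|M_R\|_F^{2\alpha}\le\tfrac12\|M\|_F^{2\alpha}.
\end{equation}
The partition and the factorizations can be found with $O_r(nm)$ operations.
\end{theorem}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $M\ge0$ of rank at most $r$, scaled so that $\|M\|_F=1$, and an accuracy $\eps$.
\STATE Let $\tau=\eps^{2/(1-\alpha)}$, and label the whole matrix open.
\STATE While some open block has $\|M_R\|_F^2>\tau$, partition it by Theorem~\ref{thm:contract}.
\STATE Discard the remaining open blocks, and output the factorizations of the finished ones.
\end{algorithmic}
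\caption{High-accuracy factorization}\label{alg:fine}
\end{algorithm}

\paragraph{Running time.} In both algorithms, the blocks at a given depth are disjoint. Block-Split has depth at most $T$ and at most $nm$ nonzero blocks at each depth. Since $S\le\sqrt n$, it runs in polynomial time. In Algorithm~\ref{alg:fine}, inequality \eqref{eq:contract} shows that the squared norm of an open block at least halves at each level. There are thus $O(\sqrt r\log(2/\eps))$ levels, each costing $O_r(nm)$.

\section{Squared inner products need many sources}

The matrices of Example 2 show that the exponent $\sqrt r$ is necessary, whatever algorithm is used.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0,r_0>0$ such that, for every $r\ge r_0$:
\begin{enumerate}\itemsep=0pt
\item $k(r,\eps_0)\ge2^{c\sqrt r}$;
\item $k(r,\eps)\ge(1/\eps)^{c\sqrt r}$ whenever $\eps$ is small enough in terms of $r$.
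\end{enumerate}
\end{theorem}

Part 1 uses the fact that $x\cdot y$ has nearly full variance on every block that is not exponentially small. This anti-concentration principle comes from work on the gap-Hamming problem \citep{CR,Vidick}. For part 2, we show that the density of $x\cdot y$, with $y$ drawn from a large set, can have an approximate double zero at the origin for very few $x$. Lower bounds for polyhedral approximations of semidefinite programs \citep{BFPS,Fawzi} concern related matrices, with worst-case error. Here we need average error, so we give direct proofs.

\paragraph{Discussion}
Up to a logarithm, $\log k(r,\eps)$ has order $\sqrt r$ for every small fixed $\eps$. It has order $\sqrt r\log(1/\eps)$ as $\eps\to0$ for every large fixed $r$. These theorems concern approximation. Recovering a particular set of sources still needs an identifiability condition, such as those of \citep{GZ,BGS}. Our constants are large, and we make no claim about practical performance. We also do not determine the intermediate range, such as $\eps=1/r$. It would be interesting to know whether $k(r,\eps)\le(2r/\eps)^{O(\sqrt r)}$ holds for all $r$ and $\eps$.

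\appendix

\section{Nets and nuclear norms}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Normalize the nonzero rows of $B'$, and greedily choose a maximal $\eta$-separated subset of them. By a volume argument it has at most $(3/\eta)^q$ members. Assign each row to a member within distance $\eta$, and assign zero rows arbitrarily.

The rows of $B-B'$ are orthogonal to the row space of $B'$. Hence the total squared distance from the rows of $B$ to their assigned lines is at most $\|B-B'\|_F^2+\eta^2\|B\|_F^2$. The best rank-one approximation of each group of rows does at least as well. It can be chosen non-negative, since the entrywise absolute values of top singular vectors of a non-negative matrix are again top singular vectors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nuc}]
By the SVD, $B_{ij}=x_i\cdot y_j$ with $\sum_i\|x_i\|^2=\sum_j\|y_j\|^2=\|B\|_*$. The inequality $\|XY^T\|_*\le\|X\|_F\|Y\|_F$ gives $\|B_R\|_*^2\le\sum_{(i,j)\in R}\|x_i\|^2\|y_j\|^2$. Now sum over $R$.
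\end{proof}

\section{Detailed analysis for finding a good split}

\subsection{One split}

The law of a Krivine sign vector depends only on inner products, so it is unchanged by an orthogonal map. We also need the following known property.

\begin{lemma}[Krivine \citep{Krivine}; see \citep{AN}]\label{lem:kriv}
Krivine sign vectors $a$ and $b$ for unit vectors $(z_i)$ and $(z'_j)$ in $\R^q$ can be coupled so that $\E a_ib_j=\kappa\,z_i\cdot z'_j$ for all $i,j$, where $\kappa=2c_0/\pi>1/2$.
\end{lemma}

\begin{proof}
Map $z_i$ to $\bigoplus_{l\ge0}(c_0^{2l+1}/(2l+1)!)^{1/2}z_i^{\otimes(2l+1)}$. Map $z'_j$ in the same way, with an extra sign $(-1)^l$. The images are unit vectors. Their inner products are $\sinh(c_0\,\cdot)$ of the original ones within each family, and $\sin(c_0\,\cdot)$ across the families. Take a Gaussian vector with this Gram matrix, and use $\E\sign g\sign g'=\frac2\pi\arcsin\E gg'$.
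\end{proof}

Fix $B$ and $q\ge8$ as in Theorem~\ref{thm:split}, and write $\sigma=\sigma_q$ and $S=\|B\|_*$. Let $x_i$ and $y_j$ be the rows of $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$, viewed as column vectors, so that $B_{ij}=x_i\cdot y_j$. Let $D$ consist of the first $q$ columns of $\Sigma^{-1/2}$. The numbers $\mu_i=\|D^Tx_i\|^2/q$ sum to $1$, and $D^Tx_i=\sqrt{q\mu_i}\,\hat x_i$. For a positive vector $u$ of row weights, define
\[
\mu(u)=\sum_iu_i\mu_i,\qquad \bar x(u)=\frac{\sum_iu_i\sqrt{\mu_i}\,x_i}{\mu(u)},\qquad C(u)=\frac{X^T\diag(u)X}{\mu(u)},
\]
\[
\xi_i=\frac{u_i}{\mu(u)}\big(\sqrt{\mu_i}\,x_i-\mu_i\bar x(u)\big),\qquad G(u)=\sum_i\hat x_i\xi_i^T .
\]
Then $\tr(D^TC(u)D)=q$, and $G(u)-D^TC(u)/\sqrt q$ has rank at most one. For column weights $v$, the corresponding objects are $\nu_j$, $\bar y(v)$, $\zeta_j$ and $H(v)=\sum_j\hat y_j\zeta_j^T$.

Next we measure how far $C(u)$ is from a multiple of $\Sigma$. By the polar decomposition, there is a square matrix $Z$ such that $Z^TZ=C(u)$ and $Z\Sigma^{1/2}$ is positive semidefinite. Write $Z=\lambda\Sigma^{1/2}+E$, with $E$ orthogonal to $\Sigma^{1/2}$ in the Frobenius inner product. We have
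\[
\lambda S=\tr(Z\Sigma^{1/2})=\|Z\Sigma^{1/2}\|_*=\|\diag(u)^{1/2}B\|_*/\sqrt{\mu(u)}.
\]
Hence the \emph{defect} $e(u)=\|E\|_F^2$ satisfies
\begin{equation}\label{eq:defect}
e(u)=\tr C(u)-\frac{\|\diag(u)^{1/2}B\|_*^2}{S\,\mu(u)} .
\end{equation}
Define the defect $e'(v)$ of column weights in the same way.

\begin{lemma}\label{lem:stable}
If $e(u),e'(v)\le q\sigma/2000$, then $\|G(u)H(v)^T\|_*\ge\sigma/4$.
\end{lemma}

\begin{proof}
Since $\sqrt q=\|ZD\|_F\le\lambda\sqrt q+\|E\|_F/\sqrt\sigma$, we have $\lambda\ge0.97$. Thus $\|E/\lambda\|_F^2\le q\sigma/1600$. Using the SVD, write $E/\lambda=E_0+E_1$ with $\|E_0\|\le\sqrt\sigma/10$ and $\operatorname{rank}E_1\le q/16$. Put $Z_0=\Sigma^{1/2}+E_0$ and $\Gamma=(Z_0D)^TZ_0$. Then $C(u)-\lambda^2Z_0^TZ_0$ has rank at most $q/8$. So $G(u)-\lambda^2\Gamma/\sqrt q$ has rank at most $q/8+1\le q/4$.

Let $\Pi$ be the first $q$ columns of the identity, let $\Pi'$ be the remaining columns, and let $\Sigma_q=\Pi^T\Sigma\Pi$. We have $Z_0D=\Pi+E_0D$ with $\|E_0D\|\le0.1$, and $Z_0\Pi=Z_0D\Sigma_q^{1/2}$. Therefore $\Gamma=[\,P\Sigma_q^{1/2},\ L\,]$, where
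\[
P=(Z_0D)^T(Z_0D)\succeq0.81I,\qquad L=(E_0D)^T\Sigma^{1/2}\Pi'+(Z_0D)^TE_0\Pi',\qquad\|L\|\le0.21\sqrt\sigma .
\]
Define $\tilde\lambda,\tilde\Gamma,\tilde P,\tilde L$ from $v$ in the same way. The least singular value of the $q\times q$ matrix $\Gamma\tilde\Gamma^T=P\Sigma_q\tilde P+L\tilde L^T$ is at least $(0.81^2-0.21^2)\sigma>0.6\sigma$. So all singular values of $\lambda^2\tilde\lambda^2\Gamma\tilde\Gamma^T/q$ are at least $\sigma/(2q)$. This matrix differs from $G(u)H(v)^T$ by a matrix of rank at most $q/2$. Hence $G(u)H(v)^T$ has at least $q/2$ singular values that are at least $\sigma/(2q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\Delta=S-\frac1S\E\sum_R\|B_R\|_*^2$. By Cauchy--Schwarz,
\[
\E\sum_R\|B_R\|_F\|B_R\|_*\le\sqrt{S^2-S\Delta}\le S-\Delta/2 .
\]
It therefore suffices to derive a contradiction from $\Delta\le q\sigma/8000$.

\emph{Step 1: the row process.} Start with $u_i=1$ for all $i$. At each step, draw a fresh Krivine sign vector $a$ for $(\hat x_i)$, and put $\bar a=\sum_iu_i\mu_ia_i/(2\mu(u))\in[-\frac12,\frac12]$. Draw $\omega\in\{\pm1\}$ with probability $p(\omega)=(1+\omega\bar a)/2$. Then replace $u_i$ by $u_i^+=u_i(1+\omega a_i/2)/2$. The column process is defined symmetrically, with $b$, $\bar b$, $\omega'$ and $p'$.

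Fix $l\le t$ and the sign vectors $a^1,\dots,a^l$. Since $p(\omega)=\mu(u^+)/\mu(u)$, a sequence of $l$ bits that leads to weights $u$ has probability $\mu(u)$. The $2^l$ weight vectors sum to the all-ones vector. Each of them is constant on the rows of every block that Algorithm~\ref{alg:split} outputs when it begins with $a^1,\dots,a^l$. Apply Proposition~\ref{prop:nuc} to each $\diag(u)^{1/2}B$ and sum over the sequences. This gives
\[
\sum_u\|\diag(u)^{1/2}B\|_*^2\ge\sum_R\|B_R\|_*^2,\qquad\text{while}\qquad\sum_u\mu(u)\tr C(u)=S .
\]
By \eqref{eq:defect}, $\E e(u)\le\Delta$ after any $l\le t$ steps. Likewise $\E e'(v)\le\Delta$. By Markov's inequality, under any coupling of the two processes, the hypothesis of Lemma~\ref{lem:stable} holds at each step with probability at least $1/2$.

\emph{Step 2: the coupling.} Given the current $u$ and $v$, choose an orthogonal matrix $O$ with $\tr(OG(u)H(v)^T)=\|G(u)H(v)^T\|_*$. Draw $(a,b)$ by Lemma~\ref{lem:kriv}, applied to $(O\hat x_i)$ and $(\hat y_j)$. Then draw $(\omega,\omega')$ with probability
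\[
p(\omega)\,p'(\omega')\Big(1-\tfrac14(\omega-\bar a)(\omega'-\bar b)\Big).
\]
These numbers are positive, and their marginals are $p$ and $p'$. The law of $a$ does not depend on $O$. So each process, taken alone, has the law described in Step 1.

\emph{Step 3: the drift.} Let $h=\sum_iu_i\sqrt{\mu_i}\,a_ix_i/(2\mu(u))$. Then $p(\omega)\bar x(u^+)=(\bar x(u)+\omega h)/2$, and therefore
\[
\sum_\omega p(\omega)\bar x(u^+)=\bar x(u),\qquad\sum_\omega p(\omega)(\omega-\bar a)\bar x(u^+)=h-\bar a\,\bar x(u)=\frac12\sum_ia_i\xi_i .
\]
The same identities hold for the columns. Conditionally on the past, we obtain
\[
\bar x(u)\cdot\bar y(v)-\E\big[\bar x(u^+)\cdot\bar y(v^+)\big]=\frac1{16}\sum_{i,j}\E[a_ib_j]\,\xi_i\cdot\zeta_j=\frac\kappa{16}\|G(u)H(v)^T\|_* .
\]
This is always non-negative. With probability at least $1/2$ it is at least $\sigma/128$. Hence $\E[\bar x\cdot\bar y]$ falls by at least $t\sigma/256>1$ in $t$ steps.

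Initially $\bar x\cdot\bar y=\sum_{i,j}\sqrt{\mu_i\nu_j}B_{ij}\le\|B\|\le1$. At all times $\bar x\cdot\bar y$ is a non-negative combination of entries of $B$, so it is non-negative. This is a contradiction.
\end{proof}

\subsection{All the splits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale so that $\|M\|_F=1$. By induction from the leaves of the recursion, a block $R$ has at most $4^{T-\mathrm{cost}(R)}$ leaves below it. So the inner-dimension is at most $4^T(12/\eps)^7$, as claimed. It remains to bound the error.

\emph{Discarded blocks.} Pick a position $(i,j)$ with probability $M_{ij}^2$. Run the algorithm without the limit $T$, and follow the block $R$ that contains this position. A split moves it to the piece $R'$ with probability $\|B_{R'}\|_F^2$. By Theorem~\ref{thm:split}, the expectation of $S(M_R)$ then falls by at least
\[
\frac{q\sigma_q}{16000}\ge\frac{\gamma}{16000\,\sigma_q}\ge\frac{\gamma t}{5\cdot10^6},
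\]
where we used $t\le301/\sigma_q$. Thus $S(M_R)+\gamma\,\mathrm{cost}(R)/(5\cdot10^6)$ is a non-negative supermartingale that starts at $S$. By the maximal inequality, the cost ever exceeds $T$ with probability at most $\eps^2/4$. This bounds the expected squared norm of the discarded blocks.

\emph{Factored blocks.} Let $R$ be factored in line 6, and put $S_R=S(M_R)$. For $q\ge8$, its normalized singular values satisfy $\sigma_q^2\le\min(\gamma/q,S_R^2/q^2)$. Splitting the sum at $q=\lceil S_R^2/\gamma\rceil$ gives $\sum_{q\ge8}\sigma_q^2\le\gamma\ln(eS_R^2/\gamma)$.

Over all nonzero leaves we have $\sum_R\|M_R\|_F^2=1$, and $\sum_R\|M_R\|_F^2S_R^2\le S^2$ by Proposition~\ref{prop:nuc}. By Proposition~\ref{prop:net} and Jensen's inequality, the factored blocks have total squared error at most
\[
\gamma\ln(eS^2/\gamma)+\eps^2/16\le8\gamma\ln(2S/\eps)+\eps^2/16<\eps^2/4 .
\]
The expected squared error is therefore at most $\eps^2/2$. Markov's inequality completes the proof.
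\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Scale so that $\|\hat M\|_F=1$, and let $M^*$ attain the minimum. Rescaling $M^*$ cannot improve it, so $\|M^*\|_F\le1$. Hence $M^*$ lies in the convex set $\{M\ge0:\|M\|_*\le\sqrt r\}$. Let $M'$ be the Euclidean projection of $\hat M$ onto this set. Then $\|\hat M-M'\|_F\le\|\hat M-M^*\|_F$. Also $f=\|M'\|_F\le1$, because the set contains $0$.

If $f\le\eps$, output zero. Otherwise apply Theorem~\ref{thm:main} to $M'$ with accuracy $\eps/f$. Since $S(M')\le\sqrt r/f$, the inner-dimension is as claimed. The triangle inequality bounds the error.
\end{proof}

\section{Detailed analysis for finding exactly factorizable blocks}

\subsection{Finding one block of small entries}

\begin{lemma}\label{lem:block}
Let $K$ have rank at most $q$ and entries in $[\delta,3]$. Give its rows and columns positive weights whose product has total mass at most $1$. Suppose the set $\mathcal Z$ of entries that are at most $4\delta$ has measure at least $\beta$, where $0<\beta\le\min(\delta,1/16)$. Then some block of measure at least $\beta^{41\sqrt q}$ has all its entries at most $50\sqrt q\,\delta$.
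\end{lemma}

\begin{proof}
For a block $R$, let $z(R)$ be the measure of $\mathcal Z\cap R$, and let $w(R)=\int_RK^2$. Put $\theta=1/(10\sqrt q)$, and choose a nonempty $R$ that maximizes $z(R)^{1+\theta}/w(R)$. We have $w(R)\ge\delta^2z(R)$. Comparison with the whole matrix gives $z(R)^\theta\ge\delta^2\beta^{1+\theta}/9\ge\beta^4$. So $R$ has measure at least $\beta^{40\sqrt q}$.

Normalize the weights on $R$ to probabilities, and let $s^2=\E K^2$. By the weighted SVD, $K_{ij}=f_i\cdot g_j$ on $R$, with $\E\|f_i\|^2=\E\|g_j\|^2=N\le\sqrt q\,s$. Put $a_i=(\|f_i\|^2+N)^{1/2}$ and $b_j=(\|g_j\|^2+N)^{1/2}$. The unit vectors $(f_i,\sqrt N,0)/a_i$ and $(g_j,0,\sqrt N)/b_j$ have inner product $F_{ij}=K_{ij}/(a_ib_j)\ge0$. On $\mathcal Z$ we have $F\le4\delta/N$. Two applications of Cauchy--Schwarz give
\[
s^4\le\E[K^2F]\;\E[Kab]\le\E[K^2F]\cdot2sN,\qquad\text{so}\qquad\E[K^2F]\ge\frac{s^2}{2\sqrt q}.
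\]

Take a uniformly random hyperplane through the origin. Let $R'\subseteq R$ consist of the rows whose unit vectors lie on its positive side and the columns whose unit vectors lie on its negative side. An entry survives with probability $\frac14-\frac1{2\pi}\arcsin F$, which lies between $\frac14(1-F)$ and $\frac14(1-\frac2\pi F)$. Hence
\[
\E z(R')\ge\frac{z(R)}4\Big(1-\frac{4\delta}N\Big),\qquad\E w(R')\le\frac{w(R)}4\Big(1-\frac1{\pi\sqrt q}\Big).
\]
By maximality, $z(R')^{1+\theta}\le w(R')\,z(R)^{1+\theta}/w(R)$. Suppose that $N>25\sqrt q\,\delta$. Taking expectations and using Jensen's inequality, we get
\[
1-\frac1{\pi\sqrt q}\ge4^{-\theta}\Big(1-\frac{4\delta}N\Big)^{1+\theta}\ge1-\frac{0.139+0.176}{\sqrt q},
\]
which is false. So $N\le25\sqrt q\,\delta$.

Now keep the rows of $R$ with $\|f_i\|^2\le2N$ and the columns with $\|g_j\|^2\le2N$. This block has at least a quarter of the measure of $R$, and its entries are at most $2N$.
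\end{proof}

\subsection{Isolating all small entries}

For a block $R$ of a kernel and $0<\delta<1$, let $\Phi_\delta(R)$ be the maximum of $\log|\det(Q/\delta)|$ over the square submatrices $Q$ of $K_R$. The empty submatrix is allowed and contributes $0$. The quantity $\Phi_\delta(R)$ cannot increase when $R$ shrinks or $\delta$ grows. Every entry of $K_R$ is at most $\delta2^{\Phi_\delta(R)}$.

All minors of a kernel have absolute value at most $1$, by Cauchy--Binet and Hadamard's inequality. Those of size greater than $r$ vanish. So $\Phi_\delta(R)\le r\log(1/\delta)$.

Part 1 of the next lemma is a version of maximal-volume approximation \citep{GT}. Part 2 uses a determinant inequality known from Gaussian relay networks \citep{PE}.

\begin{lemma}\label{lem:volume}
Let $R=I\times J$ be a block of a kernel.
\begin{enumerate}\itemsep=0pt
\item If $\delta<\delta'<1$, then $K_R$ is entrywise within $\delta'$ of a matrix of rank at most $\Phi_\delta(R)/\log(\delta'/\delta)$.
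\item If all entries in $I'\times J'\subseteq R$ are at most $\delta$, then
$\min\{\Phi_\delta(I'\times J),\Phi_\delta(I\times J')\}\le\Phi_\delta(R)/2+2r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $Q=K_{I_0\times J_0}$, of size $q$, attain $\Phi_{\delta'}(R)$. Then $|\det Q|\ge\delta'^q$, so $q\log(\delta'/\delta)\le\Phi_\delta(R)$. Consider $K_R-K_{I\times J_0}Q^{-1}K_{I_0\times J}$. By the Schur complement formula, each of its nonzero entries is, up to sign, a minor of size $q+1$ divided by $\det Q$. By maximality, this ratio is at most $\delta'$ in absolute value.

(2) Let the two maxima be attained on $I_1\times J_1\subseteq I'\times J$ and $I_2\times J_2\subseteq I\times J'$. These four sets have size at most $r$. Put $I_3=I_1\cup I_2$ and $J_3=J_1\cup J_2$. For sets $P$ of rows and $P'$ of columns, let
\[
f(P,P')=\log\det\big(\mathrm{Id}+\delta^{-2}K_{P\times P'}K_{P\times P'}^T\big)=\log\sum_Q\det(Q/\delta)^2 .
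\]
The sum is over the square submatrices of $K_{P\times P'}$, and the equality is Cauchy--Binet.

Let $\Omega=\mathrm{Id}+\delta^{-2}K_{P\times J_2}K_{P\times J_2}^T$ and $L=\delta^{-1}K_{P\times(J_3\setminus J_2)}$. Then $f(P,J_3)-f(P,J_2)=\log\det(\mathrm{Id}+L^T\Omega^{-1}L)$. For each vector $v$,
\[
v^TL^T\Omega^{-1}Lv=\max_{u\in\R^P}\ \big(2u^TLv-u^T\Omega u\big),
\]
and this maximum can only grow when $P$ grows. Therefore
\[
f(I_1,J_3)+f(I_3,J_2)\le f(I_1,J_2)+f(I_3,J_3).
\]
The left side is at least $2\Phi_\delta(I'\times J)+2\Phi_\delta(I\times J')$. The entries in $I_1\times J_2$ are at most $\delta$, so $f(I_1,J_2)\le r\log(1+r)\le r^2$. There are at most $2^{4r}$ square submatrices in $I_3\times J_3$, so $f(I_3,J_3)\le4r+2\Phi_\delta(R)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Let $\Lambda=\log(1/\delta)$ and $\ell=\lceil\log(8r)\rceil$. We may assume $\Lambda\ge32r^2$. Define
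\[
\gamma_i=2^{-i/2}/30,\qquad\delta_0=\delta,\qquad\delta_{i+1}=2^{2\gamma_i\Lambda}\delta_i .
\]
Since $\sum_i2\gamma_i<1/4$, every $\delta_i$ is at most $\delta^{3/4}$. We build a tree of blocks in which each block $R$ of level $i$ satisfies
\begin{equation}\label{eq:level}
\Phi_{\delta_i}(R)\le2^{-i}r\Lambda+4r^2 .
\end{equation}
The whole kernel has level $0$. At level $\ell$ the right side is at most $\Lambda/4$, so all entries are at most $\sqrt\delta$. The blocks of level $\ell$ are the small blocks.

Let $R$ have level $i<\ell$, and normalize its measure to $1$. Since $2^{-i}r\ge1/8$, we have $\Phi_{\delta_i}(R)\le2^{1-i}r\Lambda$. Apply Lemma~\ref{lem:volume}(1) with $\delta_i$ and $\delta'=2^{\gamma_i\Lambda}\delta_i$, and add $2\delta'$ to every entry of the approximation. This gives a matrix $K'$ on $R$ with
\[
K+\delta'\le K'\le K+3\delta',\qquad\operatorname{rank}K'\le60\cdot2^{-i/2}r+1\le q_i:=63\cdot2^{-i/2}r .
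\]

We now remove strips from $R$. Suppose that in the remaining block $I\times J$, the entries with $K\le\delta$ have measure at least $\beta^2$. On these entries $K'\le4\delta'$. Lemma~\ref{lem:block}, applied to $K'$, gives a block $I'\times J'\subseteq I\times J$ of measure at least $\beta^{82\sqrt{q_i}}$ on which
\[
K\le K'\le50\sqrt{q_i}\,\delta'\le\delta_{i+1}.
\]
The last inequality holds once $\delta$ is small in terms of $r$. By Lemma~\ref{lem:volume}(2), one of the strips $I'\times J$ and $I\times J'$ satisfies \eqref{eq:level} for $i+1$. Make that strip a block of level $i+1$, and remove it. What remains is again a block. When the supposition fails, label the remainder residual.

The strips are disjoint, so $R$ has at most $\beta^{-83\sqrt{q_i}}$ children. Since $\sum_i\sqrt{q_i}\le50\sqrt r$, the tree has at most $\beta^{-C_1\sqrt r}$ leaves. At each of the $\ell$ levels, the entries that are at most $\delta$ and lie in residual blocks have total measure at most $\beta^2$. Finally, $\ell\beta^2\le\beta$ for small $\delta$.
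\end{proof}

\subsection{The recursion}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Zero rows and columns form at most two finished blocks, so assume there are none. Scale so that $\|M\|_F=1$. By the SVD,
\[
M_{ij}=S(M)\sqrt{\mu_i\nu_j}\,K_{ij}
\]
for a kernel $K_{ij}=x_i\cdot y_j$ with weights $\mu$ and $\nu$. Thus $\|M_R\|_F^2\le r\int_RK^2$ for every block $R$.

Let $\ell\ge1$ be the least integer with $2^\ell\ge\sqrt r$. Fix $\delta$ small in terms of $r$. For $0\le l\le\ell$, put $\delta_l=\delta^{2^l}$ and $\beta_l=\delta^{4^l}$. Let $h=\delta_\ell/(10\sqrt r)$. Greedily group the $x_i$ into at most $(3/h)^r$ clusters, each within distance $h$ of one of its members, called its representative. Do the same for the $y_j$. A \emph{cell} is the product of a row cluster and a column cluster. Let $K^\circ$ be the kernel formed by the representatives, with the total weights of their clusters. On each cell, $|K-K^\circ|\le2h\le\delta_\ell$.

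We partition $K^\circ$ in rounds $l=1,\dots,\ell$. Round $1$ starts from the whole kernel, and each later round starts from the residual blocks of the previous round. In round $l$, apply Lemma~\ref{lem:isolate} with parameters $(\delta_l,\beta_l)$ to each such block, with normalized weights. Afterwards, the entries with $K^\circ\le\delta_l$ in residual blocks have total measure at most $\beta_l$. The number of blocks created in round $l$ is at most
\[
(\beta_1\cdots\beta_l)^{-C_1\sqrt r}\le\beta_{l-1}^{-8C_1\sqrt r}.
\]

Label all small blocks open. Those from round $l$ have $K^\circ\le\delta_{l-1}$. For $l\ge2$ they lie in residual blocks of round $l-1$, so their total measure is at most $\beta_{l-1}$. For $l=1$ they have $K^2\le4\delta^2\le\beta_0$. In both cases their total squared norm in $M$ is at most $r\beta_{l-1}$.

Cut the last residual blocks into cells. Label the cells with $K^\circ\le\delta_\ell$ open. Their total squared norm is at most $r\beta_\ell$. Their number is at most $(3/h)^{2r}\le\delta_\ell^{-4r}\le\beta_\ell^{-4\sqrt r}$.

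Label the other cells finished. Consider one of them, with row representative $x^\circ$. Each of its vectors $x_i$ is a convex combination of the $2r$ points $x^\circ\pm\sqrt r\,h\,e_p$, where $e_1,\dots,e_r$ is the standard basis. Each of these points has inner product at least $\delta_\ell-h-\sqrt r\,h>0$ with every $y_j$ in the cell. This is a non-negative factorization of the cell of $K$ with inner-dimension $2r$. Rescaling rows and columns gives one for $M$.

The open blocks thus form groups $l=0,\dots,\ell$. Group $l$ has at most $\beta_l^{-8C_1\sqrt r}$ blocks, of total squared norm at most $r\beta_l$. By H\"older's inequality,
\[
\sum_{R\ \mathrm{open}}\|M_R\|_F^{2\alpha}\le\sum_{l=0}^\ell\beta_l^{-8C_1\sqrt r(1-\alpha)}(r\beta_l)^\alpha\le\sum_{l=0}^\ell r\beta_l^{1/2}\le\frac12
\]
for small $\delta$.

For the algorithm, the rank-$r$ SVD, the clusters and the norms of the cells take $O_r(nm)$ operations. There are $O_r(1)$ cells. We can therefore try every partition of the grid of cells into blocks. In each one, label a block finished if it is a single cell with $K^\circ>\delta_\ell$, and test \eqref{eq:contract}.
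\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $w_R=\|M_R\|_F^2$. By \eqref{eq:contract}, the open blocks at depth $l$ of Algorithm~\ref{alg:fine} satisfy $\sum w_R^\alpha\le2^{-l}$. Hence at most $2\tau^{-\alpha}$ blocks are ever partitioned. The inner-dimension is therefore $O_r(1/\tau)=O_r(\eps^{-64C_1\sqrt r})$.

Finished blocks are reproduced exactly. Discarded blocks have depth at least $1$ and $w_R\le\tau$. So the squared error is at most $\tau^{1-\alpha}\sum_{l\ge1}2^{-l}=\eps^2$.
\end{proof}

\section{Lower bounds for squared inner products}

In both parts, $d$ is the largest even integer with $d\le\sqrt r$. The matrices below have rank at most $d^2\le r$.

\subsection{Constant error}

Let $\mathrm{KL}(\pi)$ be the relative entropy, in nats, of a law $\pi$ with respect to the uniform law.

\begin{lemma}\label{lem:var}
Let $x,y\in\{\pm1\}^d$ be independent, and suppose their joint law has $\mathrm{KL}\le\eta d$. Then $\Var(x\cdot y)\ge(1-4\eta-4\sqrt{2\eta})\,d$.
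\end{lemma}

\begin{proof}
Let $C_x,C_y$ be the covariance matrices, and put $f_i=\E[x_i\mid x_1,\dots,x_{i-1}]$. The chain rule and Pinsker's inequality give $\E\|f\|^2\le2\eta d$. The vector $x-f$ has mean zero and covariance $\diag(1-\E f_i^2)$. Write $x-\E x=(x-f)+(f-\E f)$. By Cauchy--Schwarz, every orthogonal projection $\Pi$ satisfies
\[
\tr(\Pi C_x)\ge\tr\Pi-2\eta d-2\sqrt{2\eta}\,d .
\]
So the positive part $P_x$ of $I-C_x$ has trace at most $(2\eta+2\sqrt{2\eta})d$, and $C_x\succeq I-P_x\succeq0$. The same holds for $y$. By independence,
\[
\Var(x\cdot y)\ge\tr(C_xC_y)\ge\tr\big((I-P_x)(I-P_y)\big)\ge d-\tr P_x-\tr P_y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
For $x,y\in\{\pm1\}^d$, let $z=x\cdot y/\sqrt d$ and $M(x,y)=z^2$. In this proof $\E$ refers to the uniform law, so $\E M^2\le3$. Suppose $N=\sum_{l\le k}N_l$ is a sum of non-negative rank-one matrices with $\E(N-M)^2\le3\eps_0^2$.

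Put $\rho=2/\sqrt d$ and $F=\prod_i(1+\rho x_iy_i)\le e^{2z}$. Under the density $F$, the moments of $z$ converge to those of a Gaussian with mean $2$ and variance $1$ as $d\to\infty$. So $\E[MFz^j]$ tends to $5$, $14$ and $43$ for $j=0,1,2$. By Cauchy--Schwarz and the subgaussian tails of $z$, replacing $M$ by $N$ changes these numbers by $O(\eps_0)$.

Let $\pi$ be the law with density proportional to $NF$. Since $43/5-(14/5)^2=0.76$, we have $\Var_\pi(z)\le0.8$ for small $\eps_0$ and large $d$. Also $\E[NF]\ge1$. So Jensen's and H\"older's inequalities give
\[
\mathrm{KL}(\pi)\le2\ln\E(NF)^{3/2}\le2\ln\big((\E N^2)^{3/4}(\E F^6)^{1/4}\big)=O(1).
\]

The function $F$ is the average, over $g\in\{\pm1\}^d$, of $F_g=\prod_i(1+\sqrt\rho\,g_ix_i)(1+\sqrt\rho\,g_iy_i)$. Draw $(l,g,x,y)$ with probability proportional to $N_lF_g$. Then $(x,y)$ has law $\pi$, and $x$ and $y$ are independent given $(l,g)$. Given $(x,y)$, the density of $g$ with respect to the uniform law is $F_g/F\le((1+\sqrt\rho)^2/(1-\rho))^d=e^{o(d)}$. The mutual information between $(l,g)$ and $(x,y)$ is therefore at most $\ln k+o(d)$.

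The average $\mathrm{KL}$ of the conditional laws of $(x,y)$ equals this mutual information plus $\mathrm{KL}(\pi)$. So it is at most $\eta d$, where $\eta=(\ln k)/d+o(1)$. By Lemma~\ref{lem:var}, the law of total variance and Jensen's inequality, $0.8\ge1-4\eta-4\sqrt{2\eta}$. Hence $\ln k=\Omega(d)$.
\end{proof}

\subsection{Small error}

Fix an even $d\ge1000$, and let $Q=[-\frac12,\frac12]^d$. In this subsection $L$ is a large integer, and implied constants may depend on $d$. Put $a=L^{-6}$ and $b=L^{-35}$, and define the test function
\[
\phi(t)=a^{-3}\mathbf 1_{|t|\le a}-L^{-1}b^{-3}\mathbf 1_{|t|\le b}-L^{-1}.
\]
Then $\phi\le L^{18}$ and $|\phi|\le L^{105}$. The next proof begins with the standard Fourier estimate for projections of a measure (see \citep{Mattila}).

\begin{lemma}\label{lem:rect}
For all measurable $I,J\subseteq Q$, we have $\int_{I\times J}\phi(x\cdot y)\le O(L^{-d/10})$.
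\end{lemma}

\begin{proof}
Since $\phi\le L^{18}$, we may assume that $J$ has volume at least $L^{-d/2}$. Let $y$ be uniform in $J$. Call $x\in Q$ \emph{bad} if $\E\phi(x\cdot y)>0$. It suffices to show that the bad points have volume $O(L^{-d/8})$.

\emph{Step 1: most projections are smooth.} Let $f$ be a monomial in $y$ of degree at most $2$, and put $F_f(\xi)=\E f(y)e^{-2\pi\mathrm i\,\xi\cdot y}$. Plancherel's theorem gives $\int|F_f|^2\le L^{d/2}$. So $\int_Q|F_f(\theta x)|\,dx\le|\theta|^{-d/2}L^{d/4}$ for real $\theta\ne0$. Call $x$ \emph{regular} if
\[
\int_{|\theta|>L}|F_f(\theta x)|\,d\theta\le b^2\qquad\text{for all such }f .
\]
By Markov's inequality, the other points have volume $O(L^{71-d/4})=O(L^{-d/8})$.

Let $\chi(t)=\int_{-L}^Le^{2\pi\mathrm i\theta t}d\theta$. This function is real and even, and $|\chi^{(j)}|=O(L^{j+1})$. For regular $x$, Fourier inversion shows that the law of $x\cdot y$, weighted by $f$, has a density within $b^2$ of
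\[
g_f(t)=\E f(y)\chi(t-x\cdot y).
\]

\emph{Step 2: derivatives at a bad point.} Let $x$ be regular and bad, and write $p_s=\Pr[|x\cdot y|\le s]$. Badness gives $p_a\ge a^3/L$ and $p_b\le L^{19}b^3$. Taylor expansion of $g_f$ gives
\begin{align*}
\E f\,\mathbf 1_{|x\cdot y|\le b}&=2b\,g_f(0)+O(L^3b^3),\\
\E f\sign(x\cdot y)\,\mathbf 1_{|x\cdot y|\le b}&=b^2g_f'(0)+O(L^3b^3),\\
\E f\,\mathbf 1_{|x\cdot y|\le a}&=2a\,g_f(0)+\tfrac13a^3g_f''(0)+O(L^5a^5+ab^2).
\end{align*}
The first two left sides are at most $p_b$ in absolute value. Hence $g_f(0)=O(L^{-51})$ and $g_f'(0)=O(L^{-16})$.

Define $\Psi(x)=\E[y\,\chi'(x\cdot y)]$ on $Q$. Its Jacobian $\Psi'(x)=\E[yy^T\chi''(x\cdot y)]$ is $O(L^4)$-Lipschitz. Taking $f=y_i$ and $f=y_iy_j$ above, we find that at our point
\[
\|\Psi(x)\|=O(L^{-16}),\qquad\Psi'(x)=3a^{-3}p_a\,\Gamma+O(L^{-7}),\qquad\text{where }\Gamma=\E\big[yy^T\ \big|\ |x\cdot y|\le a\big].
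\]
The conditional law of $y$ has density at most $L^{d/2+19}$. Suppose $\Gamma$ had $d/2$ eigenvalues below $L^{-4}$. By Markov's inequality, half of this law would lie within $O(L^{-2})$ of a subspace of codimension $d/2$. That part of $Q$ has volume $O(L^{-d})$, which contradicts the density bound. So the quadratic form $\Psi'(x)$ is at least $2L^{-5}$ on the unit vectors of some subspace of dimension $d/2$.

\emph{Step 3: counting.} Divide $Q$ into cubes of side $L^{-10}$. Suppose a cube contains a regular bad point, and let $\mathcal V$ be the subspace found for that point. By the Lipschitz bound, the form $\Psi'$ is at least $L^{-5}$ on $\mathcal V$ throughout the cube. If $x$ and $x'$ are regular bad points of the cube with $x-x'\in\mathcal V$, then
\[
L^{-5}\|x-x'\|^2\le(\Psi(x)-\Psi(x'))\cdot(x-x')\le O(L^{-16})\,\|x-x'\| .
\]
So $\|x-x'\|=O(L^{-11})$. By Fubini's theorem, regular bad points fill an $O(L^{-d/2})$ fraction of the cube. Summing over the cubes completes the proof.
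\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $L=\lfloor\eps^{-1/106}\rfloor$, and divide $Q$ into cubes of side $L^{-106}$. Let $M$ have entries $(x\cdot y)^2$, where $x$ and $y$ range over the centers of these cubes. View an $\eps$-factorization of $M$ as a step function $N=\sum_{l\le k}u_l(x)v_l(y)$ on $Q\times Q$, with $u_l,v_l\ge0$. Then $\|N-(x\cdot y)^2\|_{L^2}=O(L^{-106})$.

For uniform $x,y\in Q$, the density of $x\cdot y$ is bounded by $\E\|x\|_\infty^{-1}<\infty$. It is symmetric and unimodal, being a mixture of convolutions of symmetric uniform laws. So it is also bounded below near $0$. Hence $\int\phi(x\cdot y)(x\cdot y)^2=\Omega(1)-O(1/L)$. Since $|\phi|\le L^{105}$, it follows that
\[
\int\phi(x\cdot y)\,N(x,y)=\Omega(1).
\]

Each term satisfies $0\le u_lv_l\le N$, so we can scale it to have $\|u_l\|_{L^2}=\|v_l\|_{L^2}=O(1)$. Truncate both functions at height $\Lambda=L^{d/30}$. Integrating Lemma~\ref{lem:rect} over their level sets, we see that the truncated product contributes at most $O(\Lambda^2L^{-d/10})$. The rest of $u_lv_l$ is non-negative and has integral $O(1/\Lambda)$, so it contributes at most $O(L^{18}/\Lambda)$.

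Each term therefore contributes at most $O(L^{-d/100})$, and $k=\Omega(L^{d/100})$. For small enough $\eps$, this gives $k\ge(1/\eps)^{d/20000}$.
\end{proof}

\end{document}
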